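# Prefix-Robust Matchings and Matroid Intersections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the edges of a graph are released at known times. A random matching is *α-prefix-robust* if, at every time, the expected number of its released edges is at least α times the maximum size of a matching of released edges. The greedy algorithm achieves α = 1/2, and no larger constant is possible for arbitrary graphs and release times.

We show that the optimal constant is exactly 4/7 when vertices arrive over time and each edge is released with its later endpoint. The guarantee holds in every graph, can be attained in polynomial time, and is tight on trees of maximum degree four. It also holds for forests with arbitrary release times. It extends to the intersection of two matroids, provided that both are decomposed into direct summands and each element is released together with one of the two summands containing it. As a consequence, 4/7 is the exact ratio for nested unweighted b-matchings along an arbitrary chain of capacity vectors, when randomization and repeated edges are allowed. Finally, for bipartite graphs of maximum degree D with arbitrary release times, we show that the optimal constant is 1/2 + Θ(1/D²).

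## 1 Introduction

Let $G=(V,E)$ be a graph in which each edge $e$ has a *release time* $\tau(e)$. Write $E_t=\{e\in E\mid \tau(e)\le t\}$, and let $\nu(E_t)$ be the maximum size of a matching in $E_t$. We call a random matching $M$ *$\alpha$-prefix-robust* if
$$\mathbb E\,|M\cap E_t|\ \ge\ \alpha\,\nu(E_t)\qquad\text{for all } t.$$

Matchings that perform well against a chain of constraints were studied by Hassin and Rubinstein [7]. Their adversary bounds the total number of edges, and they proved that a maximum matching for the squared weights retains a $1/\sqrt2$ fraction of the optimum under every such bound. Fujita, Kobayashi and Makino [4] extended this theorem to matroid intersection. Matuschke, Skutella and Soto [8] improved the factor to $1/\ln 4$ by randomization.

Our adversary bounds the capacities of the vertices instead. Given capacity vectors $b_1\le b_2\le\cdots\le b_m$, we ask for nested $b_j$-matchings, each of which is large. Splitting vertices into copies turns this into prefix-robustness for a graph whose vertices arrive over time. We measure solutions by cardinality, because a star whose later edges are much heavier shows that arbitrary weights allow no constant ratio.

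Prefix-robustness is also the online matching problem in which the algorithm knows everything except the stopping time. Gamlath, Kapralov, Maggiori, Svensson and Wajc [5] used an instance of this kind to show that the greedy ratio $1/2$ is optimal for edge arrivals. Their upper bound is $1/2+O(1/D)$ on bipartite graphs of maximum degree $D$. For vertex arrivals, Wang and Wong [10] gave a $0.526$-competitive fractional algorithm. For forests with edge arrivals, Buchbinder, Segev and Tkach [1] gave a $5/9$-competitive algorithm and an upper bound of about $0.5914$.

In this paper, we determine the optimal prefix-robustness for vertex arrivals and for forests. It equals $4/7$ in both cases. The positive result covers nonbipartite graphs, and it extends to two matroids whose direct summands arrive over time. The negative result uses trees of maximum degree four, and therefore lowers the online upper bound of [1] to $4/7\approx0.5714$. We then consider arbitrary release times in bipartite graphs of maximum degree $D$. There the advantage over the greedy ratio has order exactly $1/D^2$, which sharpens the bound of [5].

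Several ingredients come from earlier work. As in [8], we use the minimax theorem to pass from a random solution to a single optimization problem. Comparing all levels with one optimal dual solution is the method of [4, 8]. Our hard instances, like that of [5], force a choice between present and future edges at many scales. The main new ingredients are a rule with three thresholds that converts the dual solution into a cover of every prefix, and a tree on which this rule is tight.

The paper is arranged as follows. Section 2 reduces prefix-robustness to an inequality on weight functions. Sections 3 and 4 prove the guarantee of $4/7$ for matchings and for matroid intersection, and Section 5 proves its optimality. Section 6 treats arbitrary release times.

## 2 Preliminaries

Let $(E,\mathcal I)$ be an independence system with release times $\tau:E\to\mathbb R$. For $F\subseteq E$, let $\nu(F)$ be the maximum size of an independent subset of $F$. Prefix-robustness of a random independent set is defined as for matchings. We write $[P]$ for the indicator of a statement $P$, and $\chi_F$ for the characteristic vector of $F$.

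A weight function $w$ is *compatible* with $\tau$ if $w=\omega\circ\tau$ for a nonincreasing function $\omega:\mathbb R\to\mathbb R_+$. Define
$$\mathrm{opt}(w)=\max_{I\in\mathcal I}w(I),\qquad \Lambda(w)=\int_0^\infty\nu(\{e\mid w(e)\ge r\})\,dr .$$

**Lemma 2.1.** *Let $\alpha\ge0$.*

1. *A random independent set $I$ is $\alpha$-prefix-robust if and only if $\mathbb E\,w(I)\ge\alpha\,\mathrm{opt}(w)$ for every compatible $w$.*
2. *Such a random set exists if and only if $\mathrm{opt}(w)\ge\alpha\Lambda(w)$ for every compatible $w$.*

*Proof.* Let $F_1\subset\cdots\subset F_m$ be the distinct nonempty sets $E_t$. The compatible weights are exactly the functions $w=\sum_j\lambda_j\chi_{F_j}$ with $\lambda\ge0$. For such a function,
$$w(I)=\sum_j\lambda_j|I\cap F_j|,\qquad \Lambda(w)=\sum_j\lambda_j\nu(F_j)\ge \mathrm{opt}(w).$$
Together with $\mathrm{opt}(\chi_{F_j})=\nu(F_j)$, this proves the first assertion. The second is the minimax theorem for the finite game with payoff $|I\cap F_j|-\alpha\nu(F_j)$. □

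In our examples, $\tau$ is positive and we take $w=1/\tau$. The substitution $t=1/r$ then gives
$$\Lambda(w)=\int_0^\infty\frac{\nu(E_t)}{t^2}\,dt. \tag{1}$$

Prefix-robustness depends only on the marginal probabilities $x_e=\Pr[e\in I]$. Hence the best value for a given instance is the optimum of
$$\text{maximize }\alpha\quad\text{subject to}\quad x\in\mathrm{conv}\{\chi_I\mid I\in\mathcal I\},\quad x(F_j)\ge\alpha\nu(F_j)\ \ (j=1,\dots,m). \tag{2}$$
For matchings, and for two matroids given by independence oracles, linear optimization over the convex hull takes polynomial time. We can therefore solve (2), and write its solution as a convex combination of independent sets, in polynomial time [6]. Thus only existence needs to be proved below.

A *fractional cover* of an edge set $F$ is a vector $y\in\mathbb R_+^V$ with $y_u+y_v\ge1$ for all $uv\in F$. Every fractional cover satisfies $\nu(F)\le\sum_v y_v$. We use two duality theorems (see also [9]).

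**Theorem 2.2** (Edmonds [2]). *Let $w$ be a nonnegative weight on the edges of a graph. There are numbers $p_v\ge0$ for the vertices, and $z_B\ge0$ for the vertex sets $B$ of odd size at least three, such that*
$$p_u+p_v+\sum_{B\supseteq\{u,v\}}z_B\ge w(uv)\quad(uv\in E),\qquad \mathrm{opt}(w)=\sum_vp_v+\sum_B\frac{|B|-1}{2}z_B .$$
*If the graph is bipartite, one can take $z=0$.*

**Theorem 2.3** (Edmonds [3]). *Let $w$ be a nonnegative weight on the common ground set of matroids $(E,\mathcal I_1)$ and $(E,\mathcal I_2)$. There are $w_1,w_2:E\to\mathbb R_+$ with $w_1+w_2\ge w$ and*
$$\max_{I\in\mathcal I_1\cap\mathcal I_2}w(I)=\max_{I\in\mathcal I_1}w_1(I)+\max_{I\in\mathcal I_2}w_2(I).$$

## 3 Prefix-Robust Matchings

We say that $\tau$ is *vertex-based* if there are a linear order $\prec$ on $V$ and a function $\sigma:V\to\mathbb R$ such that
$$\tau(uv)=\sigma(v)\qquad\text{whenever } uv\in E \text{ and } u\prec v .$$
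The order need not be related to $\sigma$. The definition includes three cases.

- Vertex arrivals, where $\tau(uv)=\max\{\sigma(u),\sigma(v)\}$. Order the vertices by increasing $\sigma$.
- The times $\tau(uv)=\min\{\sigma(u),\sigma(v)\}$. Use the reverse order.
- Arbitrary times in a forest. Root each tree, place parents before their children, and let $\sigma(v)$ be the time of the edge from $v$ to its parent.

The aim of this section is the following theorem.

**Theorem 3.1.** *Every graph with vertex-based release times has a $4/7$-prefix-robust random matching. Its distribution can be computed in polynomial time.*

We first record two consequences. An *uncapacitated $b$-matching* is a vector $x\in\mathbb Z_+^E$ whose sum over the edges at each vertex $v$ is at most $b(v)$. Its size is $x(E)$.

**Corollary 3.2.** *For every graph and every chain $b_1\le\cdots\le b_m$ in $\mathbb Z_+^V$, there is a random chain $x_1\le\cdots\le x_m$ such that each $x_j$ is an uncapacitated $b_j$-matching of expected size at least $4/7$ times the maximum.*

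*Proof.* Replace each vertex $v$ by $b_m(v)$ copies, and join all copies of adjacent vertices. The $i$-th copy of $v$ arrives at the first time $j$ with $b_j(v)\ge i$. Matchings among the copies present at time $j$ project onto the uncapacitated $b_j$-matchings, with the same size. Apply Theorem 3.1. □

The $k$-th power algorithm of [4, 7] optimizes $w^k$ for one exponent $k$. The next corollary treats all exponents at once.

**Corollary 3.3.** *Let $w$ be a nonnegative edge weight. Suppose that $G$ is a forest, or that there are vertex weights $a$ with $w(uv)=\min\{a_u,a_v\}$ for all edges or with $w(uv)=\max\{a_u,a_v\}$ for all edges. Then a single random matching is a $4/7$-approximation in expectation for $\varphi\circ w$, simultaneously for all nondecreasing $\varphi:\mathbb R_+\to\mathbb R_+$.*

*Proof.* The times $\tau=-w$ are vertex-based, and each $\varphi\circ w$ is compatible with them. Apply Theorem 3.1 and Lemma 2.1. □

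### 3.1 An inequality for one vertex

For $0\le p\le q$ and $c\ge0$, define two functions of $r>0$:
$$
\begin{aligned}
S_{p,q}(r)&=\tfrac14[r\le p]+\tfrac12\left[r\le\tfrac32p\right]+\tfrac14[r\le p+q],\\
T_{p,q,c}(r)&=[r\le c]\left(\tfrac14[r>c-q]+\tfrac12\left[r>\tfrac32(c-q)\right]+\tfrac14[r>2c-p-q]\right).
\end{aligned}
$$
An edge $uv$ with $u\prec v$ will be covered by the function $S$ at $u$ and the function $T$ at $v$. The parameter $p$ will be the dual value of the vertex, and $q-p$ will account for odd sets. A vertex may have to play both roles, so we estimate the maximum of the two functions.

**Lemma 3.4.** *We have $\displaystyle\int_0^\infty\max\{S_{p,q}(r),T_{p,q,c}(r)\}\,dr\le p+\tfrac34q$.*

*Proof.* If $c=0$, the integral is $\frac54p+\frac14q$, and the claim follows from $p\le q$. Otherwise we may assume $c=1$ by scaling. Consider the following sets, each intersected with $(0,\infty)$:
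$$U_1=(0,p]\cup(2-p-q,1],\qquad U_2=\left(0,\tfrac32p\right]\cup\left(\tfrac32(1-q),1\right],\qquad U_3=(0,p+q]\cup(1-q,1].$$
Both $S$ and $T$ are at most $\frac14\chi_{U_1}+\frac12\chi_{U_2}+\frac14\chi_{U_3}$. It suffices to bound
$$Z=\tfrac14|U_1|+\tfrac12|U_2|+\tfrac14|U_3|,$$
where $|U_i|$ denotes length.

**Case 1:** $q\le\frac13$. Then $|U_1|=p$, $|U_2|=\frac32p$ and $|U_3|\le p+2q$. Hence $Z\le\frac54p+\frac12q\le p+\frac34q$.

**Case 2:** $q>\frac13$ and $p+q\le1$. Then $|U_1|=p$, $|U_2|\le\frac32p+\frac32q-\frac12$ and $|U_3|\le1$. Hence $Z\le p+\frac34q$.

**Case 3:** $p+q>1$ and $p\le\frac23$. Then $|U_1|\le2p+q-1$, $|U_2|\le1$ and $|U_3|=p+q$. Hence $Z\le\frac14(3p+2q+1)\le p+\frac34q$.

**Case 4:** $p>\frac23$. Then $|U_1|\le\max\{p,1\}\le2q$, $|U_2|=\frac32p$ and $|U_3|=p+q$. Hence $Z\le p+\frac34q$. □

### 3.2 Proof of Theorem 3.1

Let $w=\omega\circ\tau$ be compatible. By Lemma 2.1, it suffices to prove $\Lambda(w)\le\frac74\mathrm{opt}(w)$. Put $c_v=\omega(\sigma(v))$, so that $w(uv)=c_v$ whenever $u\prec v$.

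Take $(p,z)$ from Theorem 2.2, and write $\min B$ for the first vertex of $B$ in the order $\prec$. Define
$$a_v=\sum_{B\ni v,\ v\ne\min B}z_B,\qquad a'_v=\sum_{B:\ v=\min B}z_B,\qquad q_v=p_v+a_v .$$
For $r>0$, let
$$y_v(r)=\max\{S_{p_v,q_v}(r),\,T_{p_v,q_v,c_v}(r)\}+\tfrac14\,[\,p_v+q_v<r\le p_v+q_v+a'_v\,].$$

**Lemma 3.5.** *For every $r>0$, the vector $y(r)$ is a fractional cover of $\{e\mid w(e)\ge r\}$.*

*Proof.* Let $uv$ be an edge with $u\prec v$ and $r\le c_v$, and put $\zeta=\sum_{B\supseteq\{u,v\}}z_B$. Clearly $\zeta\le a_u+a'_u$. Since $v$ is not the first vertex of any set containing $u$, we also have $\zeta\le a_v$. The dual constraint $p_u+p_v+\zeta\ge c_v$ therefore gives
$$p_u\ge c_v-q_v \tag{3}$$
and
$$p_u+q_u+a'_u\ \ge\ 2p_u+\zeta\ \ge\ 2c_v-2p_v-\zeta\ \ge\ 2c_v-p_v-q_v . \tag{4}$$
By the definition of $y$,
$$
\begin{aligned}
y_u(r)&\ge\tfrac14[r\le p_u]+\tfrac12\left[r\le\tfrac32p_u\right]+\tfrac14[r\le p_u+q_u+a'_u],\\
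y_v(r)&\ge\tfrac14[r>c_v-q_v]+\tfrac12\left[r>\tfrac32(c_v-q_v)\right]+\tfrac14[r>2c_v-p_v-q_v].
\end{aligned}
$$
Compare the two lines term by term. By (3), at least one of the two first indicators equals 1, and the same holds for the second indicators. By (4), it holds for the third indicators as well. Thus $y_u(r)+y_v(r)\ge1$. □

Lemmata 3.4 and 3.5 now yield
$$
\begin{aligned}
\Lambda(w)\le\sum_v\int_0^\infty y_v(r)\,dr
&\le\sum_v\left(\tfrac74p_v+\tfrac34a_v+\tfrac14a'_v\right)\\
&=\tfrac74\sum_vp_v+\sum_B\left(\tfrac34(|B|-1)+\tfrac14\right)z_B .
\end{aligned}
$$
Since $|B|\ge3$, the coefficient of $z_B$ is at most $\frac78(|B|-1)$. The last expression is therefore at most $\frac74\mathrm{opt}(w)$, which proves Theorem 3.1. □

## 4 Prefix-Robust Matroid Intersection

For $i=1,2$, let $\mathcal M_i=(E,\mathcal I_i)$ be a matroid that is the direct sum of its restrictions to the blocks of a partition $\mathcal P_i$ of $E$. Each block $C\in\mathcal P_i$ has a time $\sigma_i(C)$. We write $\sigma_i(e)$ for the time of the block of $\mathcal P_i$ containing $e$. For bipartite matchings, the blocks are the stars of the vertices and have rank one. Here they may carry arbitrary matroids.

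**Theorem 4.1.** *Suppose that $\tau(e)\in\{\sigma_1(e),\sigma_2(e)\}$ for every $e\in E$. Then $\mathcal M_1$ and $\mathcal M_2$ have a $4/7$-prefix-robust random common independent set. Its distribution can be computed in polynomial time from independence oracles.*

*Proof.* Define
$$g(p,c,r)=\max\{S_{p,p}(r),T_{p,p,c}(r)\}.$$
This function is nonnegative and nondecreasing in $p$. By Lemma 3.4,
$$\int_0^\infty g(p,c,r)\,dr\le\tfrac74p. \tag{5}$$
If $p'+p\ge c\ge r$, then comparing $S_{p',p'}(r)$ and $T_{p,p,c}(r)$ term by term gives
$$g(p',c',r)+g(p,c,r)\ge1\qquad\text{for every } c'\ge0. \tag{6}$$

Let $w=\omega\circ\tau$ be compatible, and take $w_1,w_2$ from Theorem 2.3. Put
$$y_i^r(e)=g\bigl(w_i(e),\,\omega(\sigma_i(e)),\,r\bigr).$$
By assumption, $w(e)=\omega(\sigma_i(e))$ for at least one $i$. Hence (6) shows that $y_1^r(e)+y_2^r(e)\ge1$ whenever $w(e)\ge r$.

Let $J_i$ be a base of $\mathcal M_i$ found by the greedy algorithm for $w_i$. On each block of $\mathcal P_i$, the weight $y_i^r$ is a nonnegative nondecreasing function of $w_i$. The same greedy order is therefore valid for $y_i^r$ on that block. Since $\mathcal M_i$ is a direct sum, $J_i$ maximizes $y_i^r$ over $\mathcal I_i$ for every $r$.

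Consequently, every common independent set $I\subseteq\{e\mid w(e)\ge r\}$ satisfies
$$|I|\le y_1^r(I)+y_2^r(I)\le y_1^r(J_1)+y_2^r(J_2).$$
Integrating over $r$ and using (5), we obtain
$$\Lambda(w)\le\tfrac74\bigl(w_1(J_1)+w_2(J_2)\bigr)=\tfrac74\mathrm{opt}(w).$$
Lemma 2.1 completes the proof. □

## 5 Optimality of 4/7

Randomization is necessary in the preceding theorems. Consider a path with three edges whose two inner vertices arrive first. A deterministic matching with positive prefix-robustness must contain the middle edge, and is then only $1/2$-prefix-robust. We now show that randomization gives no more than $4/7$.

**Theorem 5.1.** *For every $\alpha>4/7$, there is a tree of maximum degree four, with vertex arrival times, that has no $\alpha$-prefix-robust random matching.*

### 5.1 Construction

Let $N$ be a large integer. For each $k=1,\dots,3N$, take four vertices $u_k,v_k,u'_k,v'_k$ and the edges $u_kv_k$, $u_ku'_k$ and $v_kv'_k$. For $k\ge2$, add the edge
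$$f_k=\begin{cases}u_ju_k&\text{if }k=2j,\\ v_ju_k&\text{if }k=2j+1.\end{cases}$$
The result is a tree of maximum degree four.

The vertex $u_k$ arrives at time $k/3$, the vertex $v_k$ at time $k/2$, and the leaves $u'_k,v'_k$ at time $k$. The later endpoint of $f_k$ is $u_k$, so
$$\tau(f_k)=k/3,\qquad \tau(u_kv_k)=k/2,\qquad \tau(u_ku'_k)=\tau(v_kv'_k)=k .$$
Let $w=1/\tau$.

**Lemma 5.2.** *We have $\mathrm{opt}(w)\le2\ln N+O(1)$.*

*Proof.* Assign the value $1/k$ to $u_k$ and $v_k$, and zero to $u'_k$ and $v'_k$. The values at the endpoints of each edge sum to at least its weight. For $f_k$, this is the inequality $1/k+1/\lfloor k/2\rfloor\ge3/k$, and for the other edges equality holds. Hence $\mathrm{opt}(w)\le\sum_{k=1}^{3N}2/k$. □

**Lemma 5.3.** *For $2\le t\le N$, we have $\nu(E_t)\ge\frac72t-9$.*

*Proof.* Let $n$ be the largest even integer not exceeding $t$. Take the following edges:

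- $u_ku'_k$ and $v_kv'_k$ for $1\le k<n$;
- $u_kv_k$ for $3n/2\le k<2n$;
- $f_k$ for $2n\le k<3n$.

All of them belong to $E_t$. The edges of the third kind cover $u_k$ for $2n\le k<3n$, and cover each of $u_j,v_j$ for $n\le j<3n/2$ exactly once. The chosen edges therefore form a matching. Its size is $2(n-1)+n/2+n=\frac72n-2$, and $n>t-2$. □

*Proof of Theorem 5.1.* By (1) and Lemma 5.3, $\Lambda(w)\ge\frac72\ln N-O(1)$. Together with Lemma 5.2, this gives $\mathrm{opt}(w)<\alpha\Lambda(w)$ for large $N$. Apply Lemma 2.1. □

### 5.2 Consequences

Trees are bipartite, and vertex arrivals are chains of $0/1$ capacity vectors. Hence the constant is optimal in Theorems 3.1 and 4.1 and in Corollary 3.2. It is optimal in Corollary 3.3 even if only powers are considered.

**Corollary 5.4.** *For every $\alpha>4/7$, there is a tree with positive weights $w$ in which no random matching is an $\alpha$-approximation in expectation for $w^k$ simultaneously for all positive integers $k$.*

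*Proof.* Take the tree of Theorem 5.1, with distinct release times $t_1<\cdots<t_m$. For an integer $L$, let $w_L(e)=\exp(-L^{2(j-m)-1})$ when $\tau(e)=t_j$. For $k=L^{2(m-i)}$, the vector $w_L^k$ tends to $\chi_{E_{t_i}}$ as $L\to\infty$. If a suitable distribution existed for every $L$, a limit point of these distributions would be $\alpha$-prefix-robust, a contradiction. □

**Corollary 5.5.** *No randomized online algorithm with irrevocable decisions has competitive ratio greater than $4/7$ for maximum cardinality matching on trees of maximum degree four, under either vertex arrivals or edge arrivals.*

*Proof.* Present the tree of Theorem 5.1 in order of time, breaking ties arbitrarily. Every vertex except $u_1$ has exactly one earlier neighbor, so every prefix is a tree. An algorithm that is $\alpha$-competitive on every prefix outputs an $\alpha$-prefix-robust random matching. □

## 6 Arbitrary Release Times

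Let $\alpha_D$ be the largest $\alpha$ such that every bipartite graph of maximum degree at most $D$, with any release times, has an $\alpha$-prefix-robust random matching.

**Theorem 6.1.** *For every $D\ge24$,*
$$\frac12+\frac1{200D^2}\ \le\ \alpha_D\ \le\ \frac12+\frac{100}{D^2}.$$
*The guarantee on the left holds for every $D\ge1$, and for every bipartite graph that has an orientation with out-degrees at most $D$.*

### 6.1 The lower bound

Put
$$\gamma=\frac1{16D},\qquad \delta=\frac1{32D^2},\qquad \mu=\frac12+\delta .$$
Let $\xi$ be uniformly distributed on $[\mu-\gamma,\mu+\gamma]$, and let $F$ be its distribution function. Then $F$ is $\frac1{2\gamma}$-Lipschitz, and $F(\theta)+F(2\mu-\theta)=1$ for all $\theta$.

Let $w$ be compatible, and take $p$ from the bipartite case of Theorem 2.2. Define $y_v(r)=F(p_v/r)$. Then $\int_0^\infty y_v(r)\,dr=p_v\,\mathbb E[1/\xi]$. Since $\gamma/\mu\le1/8$ and $\delta\le1/32$,
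$$\mathbb E[1/\xi]=\frac1\mu\sum_{j\ge0}\frac{(\gamma/\mu)^{2j}}{2j+1}\le\frac1\mu+4\gamma^2\le(2-4\delta+8\delta^2)+\frac\delta2\le2-\frac{13}{4}\delta . \tag{7}$$

The vector $y(r)$ need not be a cover. We measure its deficit on an edge $e=uv$ by
$$d_e(r)=[r\le w(e)]\cdot\max\{0,\,1-y_u(r)-y_v(r)\}.$$

**Lemma 6.2.** *For either endpoint $v$ of $e$, we have $\displaystyle\int_0^\infty d_e(r)\,dr\le\frac{32\,\delta}{13D}\,p_v$.*

*Proof.* Suppose that $d_e(r)>0$, and put $\theta_u=p_u/r$ and $\theta_v=p_v/r$. Since $r\le w(e)$, we have $\theta_u+\theta_v\ge1$. Therefore
$$F(\theta_v)\ge F(1-\theta_u)\ge F(2\mu-\theta_u)-\delta/\gamma,$$
which gives $d_e(r)\le\delta/\gamma$.

A positive deficit also requires $\theta_u+\theta_v<2\mu$ and $\theta_u<\mu+\gamma$. The first condition places $r$ in the interval $(r_0,(1+2\delta)r_0]$, where $r_0=(p_u+p_v)/(2\mu)$. The second gives $\theta_v>\frac12-\delta-\gamma\ge\frac{13}{32}$, and hence $r_0<r<\frac{32}{13}p_v$. The integral is therefore at most
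$$\frac\delta\gamma\cdot2\delta\cdot\frac{32}{13}p_v .$$
The claim follows from $2\delta/\gamma=1/D$. □

Every matching in $\{e\mid w(e)\ge r\}$ has size at most $\sum_vy_v(r)+\sum_ed_e(r)$. Integrate this bound, and apply Lemma 6.2 to the tail of each edge in an orientation with out-degrees at most $D$. By (7),
$$\Lambda(w)\le\left(2-\frac{13}4\delta+\frac{32}{13}\delta\right)\sum_vp_v\le\left(2-\frac1{50D^2}\right)\mathrm{opt}(w).$$
Since $1/(2-x)\ge\frac12+\frac x4$ for $0\le x<2$, Lemma 2.1 proves the lower bound.

### 6.2 The upper bound

Let $s=\lfloor D/12\rfloor\ge2$ and $\eta=1/s^2$. The construction rests on the following sequence.

**Lemma 6.3.** *There are numbers $1-\eta=x_1>x_2>\cdots>x_m>x_{m+1}=0$, with $2m+1\le12s$, such that the intervals*
$$L_i=\left(\frac{1+x_{i+1}}{x_i},\ \frac{1+x_i}{x_i}\right]\qquad(i=1,\dots,m)$$
*are pairwise disjoint and contained in $(1+x_1,\infty)$.*

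*Proof.* Define $h_1=\eta$ and $h_{i+1}=h_i+\Delta_i$, where $\Delta_i=\eta+h_i^2/4$. Let $m$ be the last index with $h_m<1$. Put $x_i=1-h_i$ for $i\le m$, and $x_{m+1}=0$.

We have $h_s\ge s\eta=1/s$. Whenever $h_i<1$,
$$\frac1{h_i}-\frac1{h_{i+1}}\ge\frac1{4+h_i}>\frac15 .$$
If $m\ge s$, it follows that $1<1/h_m\le s-(m-s)/5$. In all cases $2m+1\le12s$.

Since $h_2=2\eta+\eta^2/4\le3\eta-\eta^2$, we have $1+x_2\ge2-h_2\ge x_1(1+x_1)$. Thus $L_1\subseteq(1+x_1,\infty)$.

For $2\le i\le m$, we have $h_i\le3h_{i-1}$, and so
$$x_i-x_{i+1}\le\Delta_i=\Delta_{i-1}\left(1+\frac{h_i+h_{i-1}}4\right)\le\Delta_{i-1}(1+h_{i-1})\le\frac{x_{i-1}-x_i}{x_{i-1}} .$$
This rearranges to $(1+x_{i+1})/x_i\ge(1+x_{i-1})/x_{i-1}$. Hence $L_i$ lies to the right of $L_{i-1}$. □

Let $N$ be large, and let $K=\lceil2N/x_m\rceil$. Take vertices $u_k,v_k$ for $k=1,\dots,K$. Attach a private leaf to each of $u_k$ and $v_k$ by an edge released at time $k$. For $k\le2N$ and $i\le m$, put $k_i=\lfloor k/x_i\rfloor$, and add the edges
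$$u_kv_{k_i}\quad\text{and}\quad v_ku_{k_i},\qquad\text{released at time }\frac{k}{1+x_i}.$$
An edge specified more than once receives the earliest of its times.

The graph is bipartite. Each map $k\mapsto k_i$ is injective, so the maximum degree is at most $2m+1\le D$.

Let $w=1/\tau$. Assign the value $1/k$ to $u_k$ and $v_k$, and zero to the private leaves. Since $1/k+1/k_i\ge(1+x_i)/k$, the values at the endpoints of each edge sum to at least its weight. Hence
$$\mathrm{opt}(w)\le2\ln N+O(1), \tag{8}$$
where, here and below, the implicit constants depend only on $D$.

Fix $t\in[1,N]$. Select the two leaf edges of each index $k\le t$. For each $i$, also select $u_kv_{k_i}$ and $v_ku_{k_i}$ for all integers $k$ with
$$t(1+x_{i+1})+1<k\le t(1+x_i). \tag{9}$$
All selected edges belong to $E_t$.

Condition (9) implies $k_i/t\in L_i$. By Lemma 6.3, the indices $k_i$ that occur are distinct and exceed $t(1+x_1)$. The indices $k$ that occur are distinct and at most $t(1+x_1)$. Thus the selected edges form a matching.

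Among the positive integers up to $t(1+x_1)$, at most $m$ fail to occur as an index $k$. Therefore $\nu(E_t)\ge2\bigl((2-\eta)t-m-1\bigr)$, and (1) gives
$$\Lambda(w)\ge2(2-\eta)\ln N-O(1).$$
Compare this with (8), apply Lemma 2.1, and let $N\to\infty$. Since $\eta\le1/4$ and $s\ge D/18$, we obtain
$$\alpha_D\le\frac1{2-\eta}\le\frac12+\frac{2\eta}7\le\frac12+\frac{100}{D^2}.$$
This completes the proof of Theorem 6.1. □

## 7 Concluding Remarks

We have shown that $4/7$ is the optimal prefix-robustness for matchings with vertex-based release times, and for matroid intersection under the block condition of Theorem 4.1. For arbitrary release times in bipartite graphs of maximum degree $D$, the optimal value is $1/2+\Theta(1/D^2)$.

Several questions are not answered here. Corollary 3.2 allows repeated edges, and we do not know the exact ratio for growing capacities when each edge may be used only once. Our algorithms know the instance in advance, so for online algorithms on forests our results and [1] only place the ratio between $5/9$ and $4/7$. Finally, our adversary differs from the one in [4, 7, 8], and our theorems do not determine the optimal randomized ratio in the weighted cardinality game studied there.
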